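\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hamiltonian Locality Testing with a Budget for Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

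\begin{document}
\maketitle

\begin{abstract}
\noindent
In tolerant Hamiltonian locality testing, one uses the time evolution of an unknown Hamiltonian to decide whether its normalized Frobenius distance from being $k$-local is at most $\eps_1$ or at least $\eps_2=\eps_1+\Delta$. Earlier work either forbids reverse time evolution or allows it without restriction. We show that, when at most $R$ units of time may be run in reverse, the optimal total evolution time is
\[
\Theta\left(\frac{1}{\eps_2\Delta}\log\left(1+\frac{\eps_2}{\Delta(1+R)}\right)+\frac1\Delta\right)
\qquad\text{for every } R\ge0.
\]
The lower bound assumes $\eps_2\le1/8$ and sufficiently many qubits. It allows controlled evolution, which our algorithms do not need.

We also bound the number of queries, whatever their durations. Without reverse evolution, and for $\Delta\le\eps_2^2$, the optimal number is $\Theta(\log^2(1/\Delta)/(\eps_2\Delta))$. One non-adaptive algorithm attains this and the optimal evolution time together.
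\end{abstract}

\section{Introduction}

A property tester answers a structural question about an unknown object at much lower cost than learning it. Bluhm, Caro and Oufkir~\cite{BCO24} brought this idea to Hamiltonians $H$ that can be accessed only through queries to $e^{-iHt}$. They studied $k$-locality, the property of being a sum of terms that each involve at most $k$ qubits. In the \emph{tolerant} problem, $H$ is promised to be either $\eps_1$-close to or $\eps_2$-far from the $k$-local Hamiltonians in normalized Frobenius norm. The costs of a tester are its total evolution time and its number of queries. Throughout, $\norm H_\infty\le1$ and $\Delta\coloneqq\eps_2-\eps_1$.

Following the testers of~\cite{BCO24,Gut24,ADG24}, Kallaugher and Liang~\cite[Theorem~1]{KL25} gave a forward-only algorithm with evolution time $O(\sqrt{\eps_2/\Delta^5})$ and $O(\sqrt{\eps_2/\Delta^7})$ queries. They also showed that the optimal time is $\Theta(1/\Delta)$, the Heisenberg limit, when reverse and controlled evolution are available. Tang and Wright~\cite{TW25} then proved that amplitude estimation needs inverse queries. For locality testing, Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} and Allen, Caro, Chen, Gur and Lowe~\cite{ACC26} proved that forward-only algorithms need time $\Omega(1/\eps_2^2)$ when $\eps_1=0$ and the system is large. The best tolerant forward-only time bounds in this line of work are those of Kale and Kallaugher~\cite{KK26}: an $\widetilde O(1/\Delta^2)$ algorithm, which makes $\widetilde O(1/(\eps_2\Delta^3))$ queries, and an $\Omega(1/(\eps_2\Delta))$ lower bound.

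These results treat time reversal as either impossible or as cheap as forward evolution. If it is possible but expensive, the natural question is how much total time a given amount of it saves. We answer this up to constant factors. Our algorithms use reverse evolution only to cancel one block of an effective Hamiltonian. That block can be made very weak, so little reverse time is needed.

\subsection{Our Results}

For queries of durations $t_1,t_2,\dots\in\mathbb R$, the \emph{total time} is $\sum_j\abs{t_j}$ and the \emph{reverse time} is $\sum_{j:t_j<0}\abs{t_j}$. For $R\ge0$, define
\[
L_R\coloneqq\ln\left(1+\frac{\eps_2}{\Delta(1+R)}\right),\qquad
T^*(R)\coloneqq\frac{L_R}{\eps_2\Delta}+\frac1\Delta .
\]
Our main result is that $T^*(R)$ is the cost of locality testing with reverse time $R$.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Let $0\le\eps_1<\eps_2\le1$, $k\in\mathbb N$ and $R\ge0$. One can decide whether an $n$-qubit Hamiltonian is $\eps_1$-close to or $\eps_2$-far from being $k$-local, with probability at least $2/3$, using reverse time at most $R$ and total time $O(T^*(R))$. The algorithm makes $O\big(((1+L_R)T^*(R))^{3/2}\big)$ queries, none of them controlled.
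\end{restatable}

The matching lower bound also applies to query count. This does not follow from a bound on time, since one query can be arbitrarily long.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $0\le\eps_1<\eps_2\le1/8$, $k\in\mathbb N$, $R\ge0$ and $n\ge C(k+\log(1/\Delta))$, where $C$ is a sufficiently large absolute constant. Suppose an algorithm with reverse time at most $R$ decides whether an $n$-qubit Hamiltonian is $\eps_1$-close to or $\eps_2$-far from being $k$-local, with probability at least $2/3$. Then it uses total time $\Omega(T^*(R))$ and $\Omega((1+L_R)T^*(R))$ queries, even if its queries are adaptive and controlled.
\end{restatable}

The trade-off has three regimes. Up to $R=\eps_2/\Delta$, reverse evolution removes only a logarithm. Between $\eps_2/\Delta$ and $1/\Delta$, the product of the optimal total time and $R$ is $\Theta(1/\Delta^2)$. From $R=1/\Delta$ onwards the time is $\Theta(1/\Delta)$. In the intolerant case $\eps_1=0$, $\eps_2=\eps$, the optimal time simplifies to
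\[
\Theta\left(\frac1{\eps^2(1+R)}+\frac1\eps\right).
\]

Finally, in the forward-only, non-adaptive model of~\cite[Theorem~1]{KL25}, a second algorithm achieves the optimal time with far fewer queries.

\begin{restatable}{theorem}{thmqueries}\label{thm:queries}
Let $0\le\eps_1<\eps_2\le1$ and $k\in\mathbb N$. One can decide whether an $n$-qubit Hamiltonian is $\eps_1$-close to or $\eps_2$-far from being $k$-local, with probability at least $2/3$, using
\[
O\left(\frac{L_0\log(2/\Delta)}{\eps_2\Delta}\right)
\]
non-adaptive, uncontrolled, forward queries, of total time $O(L_0/(\eps_2\Delta))$.
\end{restatable}

This query count matches Theorem~\ref{thm:lower} when $\Delta\le\eps_2^2$, and also when $\eps_2$ is constant. In the latter case it is $\Theta(\Delta^{-1}\log^2(1/\Delta))$, compared with $O(\Delta^{-7/2})$ in~\cite{KL25} and $\widetilde O(\Delta^{-3})$ in~\cite{KK26}.

\begin{remark}
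For other parameters our forward-only query bounds may differ by a factor $O(\log(2/\eps_2))$. We do not determine the query complexity for general $R$. The algorithm of Theorem~\ref{thm:upper} is adaptive and has $3n+O(\log(2/\Delta))$ ancillas, while that of Theorem~\ref{thm:queries} has $n+O(\log(2/\Delta))$. A majority vote reduces the error of either to $\delta$, multiplying total time, reverse time and query count by $O(\log(1/\delta))$.
\end{remark}

\section{Proof Overview}

\subsection{Upper Bound}

Let $H$ act on half of a maximally entangled state $\ket\Phi$, and let $\Pi$ project onto the Bell states of the Paulis of weight greater than $k$. Kallaugher and Liang~\cite{KL25} compress $H$ to the span of $\ket\Phi$ and the range of $\Pi$. For traceless $H$ the result is
\[
\begin{pmatrix}0&\bra v\\ \ket v&B\end{pmatrix},\qquad \ket v=\Pi H\ket\Phi,\quad B=\Pi H\Pi,
\]
and $\eps=\norm v$ is the distance from locality. If $B$ were absent, $\ket\Phi$ would lie in the eigenspaces of $\pm\eps$, and phase estimation would finish the job.

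Our first step is to attenuate the range of $\Pi$ by a factor $c$. This multiplies $v$ by $c$, but $B$ by $c^2$. Phase estimation now takes time $1/(c\Delta)$, while cancelling $B$ takes reverse evolution for only a $c^2$ fraction of that time. This gives total time $O(1/(R\Delta^2))$ for $0<R\le1/\Delta$.

When $R<\eps_2/\Delta$, it is better to keep $B$ and shift it away from zero energy. The energy of the eigenstate near $\ket\Phi$ then reveals $\bra v(I-xB)^{-1}\ket v$, using forward evolution alone. Extrapolating from $m$ Chebyshev points to $x=0$ costs time $O(m/(\eps_2\Delta))$ and recovers $\eps^2$ up to a remainder of size $O(2^{-m}\eps^2)$. We spend the reverse budget on \emph{measuring this remainder}. That takes reverse time $O(2^{-m}\eps_2/\Delta)$, so $m=O(L_R)$ suffices.

Several ingredients have precedents. Replacing Zeno measurements by unitary kicks is standard~\cite{FLP04}, and linear transformations of black-box Hamiltonians are studied in~\cite{OKSM24}. Engineered eigenphases are used for local Hamiltonians in~\cite{ST26}. Chebyshev interpolation is applied to Trotter error in~\cite{RWW24} and to Hamiltonian testing in~\cite{KK26}.

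\subsection{Lower Bound}

As in~\cite{ELZ26,ACC26}, the hard instances are diagonal with independent entries. As in~\cite{ELZ26}, we purify the entries and follow the overlap of the two resulting states, together with a correction term. The new parts are the pair of distributions, and a correction term that accounts for both reverse queries and long queries.

The purified entries differ essentially by one vector $w$. To first order, the overlap changes only when the queried entry has amplitude along $w$. The rate at which forward evolution can supply this amplitude is governed by a resolvent in the upper half-plane. We choose $w$ to make that resolvent small there, although it is exponentially larger in the lower half-plane. Willems's construction of storage functions in control theory~\cite{Wil72} turns this bound into a nonnegative potential. Forward queries pay for progress out of the potential, and reverse queries can refill it only in proportion to their duration.

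\section{Preliminaries}

All implicit constants are absolute. We write $\gamma\coloneqq\eps_2\Delta$, so that $\Delta^2\le\gamma\le\eps_2^2-\eps_1^2$.

\subsection{Quantum Information}

Unsubscripted norms are Euclidean norms of vectors and spectral norms of operators. For a Pauli expansion $H=\sum_P\alpha_PP$, the normalized Frobenius norm is $\norm H_2=(\sum_P\alpha_P^2)^{1/2}$. Write $H_{>k}$ and $H_{\le k}$ for the parts of weight greater than $k$ and at most $k$. The distance of $H$ from being $k$-local is $\eps\coloneqq\norm{H_{>k}}_2$.

An algorithm is a finite sequence of known unitaries, finite-outcome measurements and queries $e^{-iHt}$, each of which may depend on earlier outcomes. Bounds on time and queries must hold in every run.

In the upper bounds we assume $\operatorname{Tr}H=0$. Indeed, uncontrolled queries to $H$ implement those to $(H-2^{-n}\operatorname{Tr}(H)I)/2$ up to a global phase, in half the time. Halving both thresholds preserves $L_R$ and changes $T^*(R)$ by a constant factor.

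Let $\mathcal B=\Cbb^{2^n}\otimes\Cbb^{2^n}$, with $H$ and the Paulis acting on the second factor, and let $\ket\Phi=2^{-n/2}\sum_x\ket x\ket x$. The states $P\ket\Phi$ form an orthonormal basis of $\mathcal B$. Let $\Pi$ project onto those for which $P$ has weight greater than $k$, and set
\[
\Pi_0\coloneqq\ket\Phi\bra\Phi,\qquad\ket v\coloneqq\Pi H\ket\Phi,\qquad B\coloneqq\Pi H\Pi .
\]
Then $\bra\Phi H\ket\Phi=0$, $\norm v=\eps$ and $\norm B\le1$.

\begin{fact}[Phase estimation~\cite{CEMM98}]\label{fact:qpe}
For $\vartheta\in[-1,1]$ and $N$ a power of two, measuring $N^{-1/2}\sum_{l=0}^{N-1}e^{-il\vartheta}\ket l$ in the Fourier basis estimates $\vartheta$ to error $O(1/N)$ with probability at least $0.99$.
\end{fact}

\begin{fact}[Second-order product formula; see~\cite{CST21}]\label{fact:trotter}
Let $G_1,\dots,G_s$ be Hermitian with $\sum_j\norm{G_j}\le\Lambda$. For $t\ge0$ and every positive integer $r$,
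\[
\Big\lVert\Big(\prod_{j=1}^se^{-iG_jt/2r}\prod_{j=s}^1e^{-iG_jt/2r}\Big)^r-e^{-it\sum_jG_j}\Big\rVert=O\big((\Lambda t)^3/r^2\big).
\]
\end{fact}

If an estimator is accurate with probability $0.9$, the median of $O(\log(1/\delta))$ independent runs is accurate with probability $1-\delta$. We use this without further comment.

\subsection{Extrapolation}

The next lemma is a form of Hermite's remainder formula for Chebyshev interpolation.

\begin{lemma}\label{lem:extrap}
Let $m$ be a positive multiple of $4$. For odd $j$ with $\abs j<m$, let $x_j\coloneqq\frac14\sin\frac{\pi j}{2m}$, so that $\frac{\abs j}{4m}\le\abs{x_j}\le\frac14$.
\begin{enumerate}
\item[(a)] There are real numbers $\omega_j=\omega_{-j}$ with $0<\abs{\omega_j}\le1/\abs j$ such that, for $\lambda\in[-1,1]$,
\[
1=\sum_j\frac{\omega_j}{1-x_j\lambda}+2^{1-m}p(\lambda),\qquad p(\lambda)\coloneqq\prod_j\frac{\lambda/4}{1-x_j\lambda}\in[-1,1].
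\]
\item[(b)] There are real numbers $\tilde\omega_j=O(\abs j^{-5})$ such that every $F$ analytic on $\abs x\le1/2$ satisfies
\[
\Big\lvert F(0)-\sum_j\tilde\omega_jF(x_j)\Big\rvert\le2^{1-m/2}\max_{\abs x=1/2}\abs{F(x)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The Chebyshev polynomial $\mathsf T_m$ satisfies $\mathsf T_m(4x)=2^{m-1}\prod_j(4x-4x_j)$, $\mathsf T_m(0)=1$ and $\abs{\mathsf T_m'(4x_j)}\ge m$. Partial fractions give
\begin{equation}\label{eq:partial}
\frac1{x\,\mathsf T_m(4x)}=\frac1x-\sum_j\frac{\omega_j}{x-x_j},\qquad\omega_j\coloneqq\frac{-1}{4x_j\mathsf T_m'(4x_j)}.
\end{equation}
Multiplying by $x$ and putting $x=1/\lambda$ proves (a), with $\lambda=0$ following by continuity.

For (b), let $s(x)\coloneqq\big(\frac{\sin(mx/8)}{mx/8}\big)^4$ and $\tilde\omega_j\coloneqq\omega_js(x_j)$, and note that $s(x_j)\le(32/j)^4$. Multiply \eqref{eq:partial} by $F(x)s(x)/2\pi i$ and integrate around $\abs x=1/2$. The right side gives $F(0)-\sum_j\tilde\omega_jF(x_j)$. On this circle $\abs{\mathsf T_m(4x)}\ge2^{m-1}$ and $\abs{s(x)}\le e^{m/4}\le2^{m/2}$, which bounds the left side.
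\end{proof}

\section{Upper Bound}

We begin with the effective Hamiltonians that we can simulate, keeping separate account of forward and reverse time.

\begin{lemma}\label{lem:simulate}
Let $V_+,V_-,Z$ be known operators on $\Cbb^d\otimes\mathcal B$, with $Z$ Hermitian. Let
\[
G\coloneqq V_+^\dagger HV_+-V_-^\dagger HV_-+Z,\qquad\Lambda\ge\max\{1,\norm{V_+}^2+\norm{V_-}^2+\norm Z\}.
\]
For $t\ge0$, controlled-$e^{-iGt}$ can be implemented to error $O((\Lambda t)^3/r^2)$ with $O(r)$ uncontrolled queries, forward time $\norm{V_+}^2t$ and reverse time $\norm{V_-}^2t$.
\end{lemma}
\begin{proof}
Tensoring $V_\pm$ and $Z$ with $\ket1\bra1$ adds the control, so it suffices to implement $e^{-iGt}$. Add a flag qubit and a spare copy $\mathcal B'$ of $\mathcal B$, in the state $\ket\alpha\coloneqq\ket0\ket\Phi$. Conjugation by a flag-controlled swap of $\mathcal B$ and $\mathcal B'$ turns $H$ into
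\[
H'\coloneqq\ket0\bra0\otimes H_{\mathcal B}+\ket1\bra1\otimes H_{\mathcal B'}.
\]
For nonzero $V\in\{V_+,V_-\}$, choose a unitary $U$ on the flag and $\Cbb^d\otimes\mathcal B$ with $\bra0U\ket0=V/\norm V$. Since $\bra\Phi H\ket\Phi=0$, we have $\bra\alpha U^\dagger H'U\ket\alpha=V^\dagger HV/\norm V^2$. With $Y\coloneqq2\ket\alpha\bra\alpha-I$, the operator
\[
\tfrac12\norm V^2\left(U^\dagger H'U+YU^\dagger H'UY\right)
\]
preserves the subspace in which the added registers hold $\ket\alpha$, and acts there as $V^\dagger HV$. So on this subspace $G$ is the sum of $Z$, two known conjugates of $\frac12\norm{V_+}^2H$, and two known conjugates of $-\frac12\norm{V_-}^2H$. Apply Fact~\ref{fact:trotter} to these five terms.
\end{proof}

\begin{corollary}\label{cor:energy}
Let $0<\sigma\le1$. Suppose a given state has weight at least $0.98$ on the eigenvalues of $G$ in a set $\mathcal E$. With probability at least $0.9$, we can output a number within $\sigma$ of $\mathcal E$, using forward time $O(\norm{V_+}^2/\sigma)$, reverse time $O(\norm{V_-}^2/\sigma)$ and $O((\Lambda/\sigma)^{3/2})$ queries.
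\end{corollary}
\begin{proof}
Run phase estimation with $N=O(\Lambda/\sigma)$ applications of controlled-$e^{-iG/\Lambda}$. Implement each by Lemma~\ref{lem:simulate} with $r=O(\sqrt N)$, so that the errors sum to at most $0.01$.
\end{proof}

This already gives a tester for large reverse budgets.

\begin{lemma}\label{lem:large}
For every $c\in(0,1]$ there is a locality tester with success probability $0.9$, total time $O(1/(c\Delta))$, reverse time $O(c/\Delta)$ and $O((c\Delta)^{-3/2})$ queries.
\end{lemma}
\begin{proof}
Take $V_+=\Pi_0+c\Pi$, $V_-=c\Pi$ and $Z=0$. Then $G=c(\ket v\bra\Phi+\ket\Phi\bra v)$, and $\ket\Phi$ is supported on the eigenvalues $\pm c\eps$. Corollary~\ref{cor:energy} with $\sigma=c\Delta/3$ determines $\eps$ to within $\Delta/3$.
\end{proof}

For small budgets we need to estimate expectations of rational functions of $B$.

\begin{lemma}\label{lem:rational}
Let $K,S$ be known Hermitian $d\times d$ matrices with $\norm{K^{-1}}\le1/2$ and $\norm S\le1$. Let $a\in\Cbb^d$ be a known unit vector, and set
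\[
g(\lambda)\coloneqq a^\dagger(K+\lambda S)^{-1}a,\qquad F\coloneqq\bra vg(B)\ket v.
\]
Given $\sigma>0$ and $\bar\eps\in(0,1]$ with $\eps\le\bar\eps$, we can estimate $F$ to error $\sigma$ with probability $0.95$. This takes total time $O(1/\sigma)$, reverse time $O(\bar\eps^2/\sigma)$ and $O((\norm K/\sigma)^{3/2})$ queries. The reverse time is zero if $S=I$ or $\sigma\ge\bar\eps^2$. The cost bounds hold even if $\eps>\bar\eps$.
\end{lemma}
\begin{proof}
On $\Cbb^d\otimes\operatorname{ran}\Pi$, let $M\coloneqq K\otimes I+S\otimes B$ and $u\coloneqq a\otimes v$. Then $\norm{M^{-1}}\le1$ and $F=u^\dagger M^{-1}u$, so $\abs F\le\bar\eps^2$. If $\sigma\ge\bar\eps^2$, we output $0$ without making a query.

Otherwise we repeatedly improve a guess $\theta\in[-\bar\eps^2,\bar\eps^2]$. Put $c\coloneqq10\bar\eps$ and $\ket o\coloneqq\ket a\ket\Phi$, and take
\[
V_+=\ket o\bra o+cI\otimes\Pi,\qquad V_-=c\sqrt{I-S}\otimes\Pi,\qquad Z=\theta\ket o\bra o+c^2K\otimes\Pi .
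\]
Here $\norm{V_+}^2\le100$, $\norm{V_-}^2\le200\bar\eps^2$ and $\Lambda=O(\norm K)$. Also $V_-=0$ if $S=I$. On the invariant subspace $\Cbb\ket o\oplus(\Cbb^d\otimes\operatorname{ran}\Pi)$,
\[
G=\begin{pmatrix}\theta&cu^\dagger\\cu&c^2M\end{pmatrix}.
\]
This is within $\bar\eps^2+c\bar\eps=0.11c^2$ of $0\oplus c^2M$. By Weyl's inequality, it has an eigenvalue $E$ with $\abs E\le0.11c^2$. Let $M_E\coloneqq M-E/c^2$, so that $\norm{M_E^{-1}}\le1/0.89$. The eigenvector is proportional to $\ket o-c^{-1}M_E^{-1}u$, whose second term has norm at most $1/8.9$. Hence $\ket o$ has weight at least $0.98$ on $E$.

The first row of the eigenvalue equation reads
\[
E=\theta-u^\dagger M_E^{-1}u=\theta-F-\frac E{c^2}\,u^\dagger M^{-1}M_E^{-1}u .
\]
The last term has absolute value at most $\abs E/89$. It follows that
\begin{equation}\label{eq:contract}
\abs{(\theta-E)-F}\le\abs{\theta-F}/88 .
\end{equation}

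Start with $\theta=0$ and run stages $j=\lceil\log_2(\bar\eps^2/\sigma)\rceil,\dots,2,1$, with a schedule of the kind used in robust phase estimation~\cite{KLY15}. Stage $j$ makes $O(j)$ uses of Corollary~\ref{cor:energy} to find $\widehat E$ within $2^{j-2}\sigma$ of $E$, except with probability $2^{-j}/20$. It then replaces $\theta$ by the point of $[-\bar\eps^2,\bar\eps^2]$ nearest to $\theta-\widehat E$.

By \eqref{eq:contract}, a successful stage improves the bound $\abs{\theta-F}\le2^j\sigma$, which holds initially, to $\abs{\theta-F}\le2^{j-1}\sigma$. All stages succeed with probability at least $0.95$, and the final $\theta$ is then within $\sigma$ of $F$. The costs follow from $\sum_jj2^{-j}=O(1)$.
\end{proof}

\subsection{Algorithm}

Fix a positive multiple $m$ of $4$. By Lemma~\ref{lem:extrap}(a),
\begin{equation}\label{eq:split}
\eps^2=A+2^{1-m}\rho,\qquad A\coloneqq\sum_j\omega_j\bra v(I-x_jB)^{-1}\ket v,\qquad\rho\coloneqq\bra vp(B)\ket v,
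\end{equation}
and $\abs\rho\le\eps^2$. Algorithm~\ref{alg:main} estimates the two terms separately. Only the second uses reverse evolution.

\begin{algorithm}[ht]
\caption{Locality tester for a small reverse budget}\label{alg:main}
\begin{algorithmic}[1]
\State Use Lemma~\ref{lem:rational} with $\bar\eps=1$ to find $\widehat A$ within $\gamma/10$ of $A$.
\State If $\widehat A>2\eps_2^2$, return ``far''.
\State Use Lemma~\ref{lem:rational} with $\bar\eps=\min\{1,2\eps_2\}$ to find $\widehat\rho$ within $2^m\gamma/20$ of $\rho$.
\State Return ``far'' if $\widehat A+2^{1-m}\widehat\rho>(\eps_1^2+\eps_2^2)/2$, and ``close'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:small}
Algorithm~\ref{alg:main} is correct with probability at least $0.85$. It uses total time $O(m/\gamma)$, reverse time $O(2^{-m}\eps_2/\Delta)$ and $O((m^2/\gamma)^{3/2})$ queries. Its reverse time is zero if $2^m\ge160\eps_2/\Delta$.
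\end{lemma}
\begin{proof}
For line 1, let $\beta_j\coloneqq-\omega_j/x_j$, so that $\omega_j/(1-x_j\lambda)=\beta_j/(\lambda-1/x_j)$. As $\beta_{-j}=-\beta_j$, the positive and negative $\beta_j$ have the same total magnitude $s$, and
\[
2s=\sum_j\abs{\beta_j}\le4m\sum_{j\text{ odd}}j^{-2}\le10m.
\]
Thus $A=s(F_+-F_-)$, where $F_\pm$ is the quantity of Lemma~\ref{lem:rational} for
\[
K=\operatorname{diag}(-1/x_j),\qquad S=I,\qquad a_j=\sqrt{\max\{\pm\beta_j,0\}/s}.
\]
Here $\norm{K^{-1}}\le1/4$ and $\norm K\le4m$. Estimating both $F_\pm$ to error $\gamma/(100m)$ takes forward time $O(m/\gamma)$, no reverse time, and $O((m^2/\gamma)^{3/2})$ queries.

For line 3, let $J$ be the lower bidiagonal matrix, indexed by $0,\dots,m$, whose diagonal lists $0$ followed by the $x_j$ and whose subdiagonal entries are $1/4$. Then $\norm J\le1/2$, and forward substitution gives $((I-\lambda J)^{-1})_{m,0}=p(\lambda)$. Take
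\[
K=2\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad S=-2\begin{pmatrix}0&J\\J^{\mathsf T}&0\end{pmatrix},\qquad a=\frac1{\sqrt2}\begin{pmatrix}\ket0\\\ket m\end{pmatrix}.
\]
These give $g=p/2$, so we apply Lemma~\ref{lem:rational} with $\sigma=2^m\gamma/40$. The total time is $O(1/\gamma)$ and there are $O(\gamma^{-3/2})$ queries. The reverse time is $O(2^{-m}\eps_2/\Delta)$. If $2^m\ge160\eps_2/\Delta$, then $\sigma\ge\bar\eps^2$ and the reverse time is zero.

Now suppose that none of the three estimations fails. Since $m\ge4$, \eqref{eq:split} gives $\abs{A-\eps^2}\le\eps^2/8$. If $\eps\le\eps_1$, then $\widehat A\le(\frac98+\frac1{10})\eps_2^2$, so line 2 does not reject. If line 3 is reached, then $\frac78\eps^2\le2.1\eps_2^2$, so $\eps\le\bar\eps$ as required. The estimate in line 4 is then within $\gamma/5$ of $\eps^2$, while the threshold is at least $\gamma/2$ from both $\eps_1^2$ and $\eps_2^2$.
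\end{proof}

\thmupper*
\begin{proof}
Let $C_0\ge160$ bound the implicit constants for reverse time in Lemmas~\ref{lem:large} and~\ref{lem:small}. Write $y\coloneqq\eps_2/(\Delta(1+R))$, so that $L_R=\ln(1+y)$.

If $R\ge\eps_2/\Delta$, use Lemma~\ref{lem:large} with $c=\min\{1,R\Delta/C_0\}$. The reverse time is at most $R$, and the total time is $O(1/\Delta+1/(R\Delta^2))$. Here $R\ge1$ and $y\le1$, so $L_R\ge y/2\ge\eps_2/(4\Delta R)$. The total time is therefore $O(T^*(R))$.

If $R<\eps_2/\Delta$, then $y>1/2$. Use Lemma~\ref{lem:small} with the least multiple $m$ of $4$ such that $2^m\ge2C_0y$. Then $m=O(L_R)$, and the total time is $O(T^*(R))$. When $R\ge1$, the reverse time is at most $(1+R)/2\le R$. When $R<1$, we have $2^m\ge C_0\eps_2/\Delta$, and the reverse time is zero.

In each case the query bound is the one in the lemma used.
\end{proof}

\section{Lower Bound}

Throughout this section $\eps_2\le1/8$. Fix a real parameter $m\ge1$, and set
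\[
\kappa\coloneqq36\Delta e^{4m},\qquad\ell(t)\coloneqq\min\{\abs t,1/m\}.
\]
We assume $\kappa\le1/2$, and check this when choosing $m$. We will bound $\sum_j\ell(t_j)$ from below, which bounds both time and query count.

Let $\nu$ be the probability measure with density $\frac4\pi\sqrt{1-4\lambda^2}$ on $[-\frac12,\frac12]$. Each diagonal entry of the hard Hamiltonians is purified in $\mathcal K\coloneqq\Cbb e_0\oplus L^2(\nu)$. Let $h$ act as $0$ on the unit vector $e_0$ and as multiplication by $\lambda$ on $L^2(\nu)$. Put $U_t\coloneqq e^{-iht}$. Inner products are linear in the second argument. Since $\norm h\le1/2$, every bounded operator $X$ satisfies
\begin{equation}\label{eq:crude}
\norm{U_t^\dagger XU_t-X}\le\min\{\abs t,2\}\norm X\le2m\,\ell(t)\norm X .
\end{equation}

For $j\ge1$, let $e_j(\lambda)$ be the Chebyshev polynomial of the second kind of degree $j-1$, evaluated at $2\lambda$. These form an orthonormal basis of $L^2(\nu)$ with $\abs{e_j(\lambda)}\le j$. They satisfy $he_1=e_2/4$ and $he_j=(e_{j-1}+e_{j+1})/4$ for $j\ge2$. Every $z$ with $\operatorname{Im}z>0$ can be written as $z=(\zeta+\zeta^{-1})/4$ with $\abs\zeta<1$ and $\operatorname{Im}\zeta<0$. Solving the recurrence gives
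\begin{equation}\label{eq:resolvent}
\ip{e_j,(z-h)^{-1}e_l}=4\zeta^{\abs{j-l}+1}\sum_{s=0}^{\min\{j,l\}-1}\zeta^{2s}\qquad(j,l\ge1).
\end{equation}

\begin{definition}
Let
\[
\varphi(\zeta)\coloneqq\left(\frac{1-e^{-im\zeta}}{im}\right)^3=\sum_{j\ge3}\varphi_j\zeta^j,\qquad w\coloneqq12\Delta\sum_{j\ge3}\overline{\varphi_j}\,e_j,\qquad a\coloneqq4\max\{\eps_1-\Delta,0\},
\]
and define the unit vectors
\[
f_0\coloneqq\sqrt{1-a^2}\,e_0+ae_1,\qquad f_1\coloneqq\sqrt{1-a^2-\norm w^2}\,e_0+ae_1+w.
\]
For $b\in\{0,1\}$, let $\mu_b$ be the spectral distribution of $h$ in the state $f_b$. Let $H_b$ be the diagonal Hamiltonian whose $2^n$ entries are independent samples from $\mu_b$.
\end{definition}

We have $\varphi(\zeta)=\zeta^3\int_{[0,1]^3}e^{-im(s_1+s_2+s_3)\zeta}\dd s$. Hence $\varphi_3=1$, and $\varphi_{j+3}$ is $(-i)^j$ times a number in $[0,(3m)^j/j!]$. Writing $w_j$ for the coordinates of $w$, the two expressions for $\varphi$ give
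\begin{equation}\label{eq:phi}
\sum_jj\abs{w_j}\le12\Delta(3m+3)e^{3m}\le\kappa,\qquad\abs{\varphi(\zeta)}\le\min\{\abs\zeta,2/m\}^3\quad\text{if }\operatorname{Im}\zeta\le0.
\end{equation}
In particular $\norm w\le\kappa$ and $\sup_\lambda\abs{w(\lambda)}\le\kappa$. As $a,\kappa\le1/2$, the vectors $f_b$ are well defined and $\ip{e_0,f_b}^2\ge1/2$.

\begin{lemma}\label{lem:promise}
Let $n\ge C(k+\log(1/\Delta))$ for a large enough constant $C$. Then $H_0$ is $\eps_1$-close to being $k$-local, and $H_1$ is $\eps_2$-far from being $k$-local, each with probability at least $0.99$.
\end{lemma}
\begin{proof}
For $j\ge1$, the $j$th coordinate of $f_b$ is real if $j$ is odd and imaginary if $j$ is even. So $\mu_b$ has mean $\ip{f_b,hf_b}=0$, and its standard deviation is $s_b\coloneqq\norm{hf_b}$. We have
\[
s_0=\max\{\eps_1-\Delta,0\},\qquad s_1\ge\ip{e_2,hf_1}=\frac{a+12\Delta}4\ge\eps_2+\Delta .
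\]
The random variable $\norm{H_b}_2^2$ has mean $s_b^2$ and variance at most $2^{-n}$. Each diagonal Pauli has a coefficient with second moment $2^{-n}s_b^2$, and all other coefficients vanish. For $k\le n/10$ this gives
\[
\mathbb E\norm{(H_b)_{\le k}}_2^2\le2^{-n}\sum_{j\le k}\binom nj\le2^{-n/2}.
\]
By the Chebyshev and Markov inequalities, $\norm{(H_b)_{>k}}_2^2$ is within $\Delta^2$ of $s_b^2$ with probability at least $0.99$. In that event $\norm{(H_b)_{>k}}_2$ is within $\Delta$ of $s_b$. This proves both claims, except for $H_0$ when $\eps_1<\Delta$, in which case $H_0=0$.
\end{proof}

We measure the amplitude along $w$ during a forward query of duration $t$ by
\[
D_t[\phi]\coloneqq\int_0^t\norm{\mathcal CU_s\phi}^2\dd s,\qquad\text{where }\mathcal C\phi\coloneqq\big(m\ip{w,\phi},\ip{w,h\phi}\big)\in\Cbb^2 .
\]
This quantity controls how much one query can change the overlap between the two cases.

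\begin{lemma}\label{lem:overlap}
There is a unitary $W$ on $\mathcal K$ with $Wf_1=f_0$ and $\norm{W-I}=O(\kappa)$ such that, for $t\ge0$ and $\phi_0,\phi_1\in\mathcal K$,
\[
\abs{\ip{\phi_0,(U_t^\dagger WU_t-W)\phi_1}}
=O\Big(\norm{\phi_0}\sqrt{\ell(t)D_t[\phi_1]}+\norm{\phi_1}\sqrt{\ell(t)D_t[\phi_0]}+m\kappa^2\ell(t)\norm{\phi_0}\norm{\phi_1}\Big).
\]
\end{lemma}
\begin{proof}
We have $w\perp f_0$ and $f_1=f_0+w+O(\kappa^2)$. So the unitary $\exp(f_0w^\dagger-wf_0^\dagger)$ maps $f_1$ to within $O(\kappa^2)$ of $f_0$. Correcting it by a unitary within $O(\kappa^2)$ of the identity gives
\[
W=I+f_0w^\dagger-wf_0^\dagger+X,\qquad\norm X=O(\kappa^2),\qquad Wf_1=f_0.
\]
By \eqref{eq:crude}, $X$ contributes the last term of the claimed bound.

Every continuously differentiable function $Z$ satisfies
\begin{equation}\label{eq:sobolev}
\abs{Z(t)-Z(0)}^2\le8\,\ell(t)\int_0^t\big(m^2\abs Z^2+\abs{Z'}^2\big)\dd s .
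\end{equation}
For $t\le1/m$ this is Cauchy--Schwarz. For $t>1/m$, apply Cauchy--Schwarz to the bound $\abs{Z(0)}\le\int_0^{1/m}(m\abs Z+\abs{Z'})\dd s$ and to its analogue at $t$.

The term $f_0w^\dagger$ contributes $Z(t)-Z(0)$ for $Z(s)=\ip{U_s\phi_0,f_0}\ip{w,U_s\phi_1}$. The first factor and its derivative have absolute value at most $\norm{\phi_0}$. Therefore $m^2\abs Z^2+\abs{Z'}^2\le3\norm{\phi_0}^2\norm{\mathcal CU_s\phi_1}^2$, and \eqref{eq:sobolev} gives the first term of the bound. The term $wf_0^\dagger$ gives the second in the same way.
\end{proof}

The direction of time enters through the next estimate, which concerns only the upper half-plane.

\begin{lemma}\label{lem:gain}
There is $\Gamma=\Theta(\gamma/m+m^2\kappa^2)$ such that $\norm{(z+im)\,\mathcal C(z-h)^{-1}f_b}\le\Gamma$ for $b\in\{0,1\}$ and $\operatorname{Im}z>0$.
\end{lemma}
\begin{proof}
The $e_0$ component of $f_b$ contributes nothing, since $\mathcal Ce_0=0$. By \eqref{eq:resolvent} and $w\perp e_1$,
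\[
\mathcal C(z-h)^{-1}e_1=48\Delta\,\varphi(\zeta)\,(m,z).
\]
Let $s\coloneqq\min\{\abs\zeta,2/m\}$. As $\abs z\le1/(2\abs\zeta)$, we have $\abs z+m\le3/s$. By \eqref{eq:phi}, the component $ae_1$ contributes at most $48a\Delta\,s^3(3/s)^2=O(\gamma/m)$.

Only the component $w$ of $f_1$ remains. The entries in \eqref{eq:resolvent} have absolute value at most $4l\abs\zeta$. The coordinates of $w$ and of $hw$ have $\ell_1$-norm at most $\kappa$. So \eqref{eq:phi} gives $\norm{\mathcal C(z-h)^{-1}w}=O(m\kappa^2\abs\zeta)$. Since $\abs\zeta(\abs z+m)\le2m$, this contribution is $O(m^2\kappa^2)$.
\end{proof}

We now construct the potential. For an operator $Q$, write $Q[\phi]\coloneqq\ip{\phi,Q\phi}$.

\begin{lemma}\label{lem:storage}
For each $b\in\{0,1\}$ there is an operator $Q_b\succeq0$ on $\mathcal K$ with $Q_b[f_b]=0$ and $\norm{Q_b}=O(m^2\kappa^2)$ such that, for $t\ge0$ and $\phi\in\mathcal K$,
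\[
Q_b[U_t\phi]-Q_b[\phi]+D_t[\phi]\le8\Gamma^2\ell(t)\norm\phi^2 .
\]
\end{lemma}
\begin{proof}
Write $f=f_b$. Consider the linear system with state $\chi(s)\in\mathcal K$, scalar input $\beta\in L^2(0,\infty)$ and output $\eta(s)\in\Cbb^2$ given by
\begin{equation}\label{eq:system}
\chi'=-ih\chi+\beta\,(m-ih)f,\qquad\eta=\mathcal C(\chi+\beta f).
\end{equation}
By linearity, $\eta=\mathcal A\chi(0)+\mathcal T\beta$ for linear maps $\mathcal A$ and $\mathcal T$. We first bound both as maps into $L^2$.

We have $(\mathcal A\chi)(s)=\mathcal CU_s\chi$. Its two coordinates are Fourier transforms of the measures $m\bar w\chi\dd\nu$ and $\lambda\bar w\chi\dd\nu$. Since $\abs w\le\kappa$ and $\nu$ has bounded density, Plancherel's theorem gives $\norm{\mathcal A}=O(m\kappa)$.

Next, suppose $\chi(0)=0$. For $\operatorname{Im}z>0$, applying the transform $\hat\eta(z)=\int_0^\infty e^{izs}\eta(s)\dd s$ to \eqref{eq:system} gives
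\[
\hat\eta(z)=\mathcal C\big(I+i(z-h)^{-1}(m-ih)\big)f\,\hat\beta(z)=(z+im)\,\mathcal C(z-h)^{-1}f\,\hat\beta(z).
\]
Lemma~\ref{lem:gain} and Plancherel's theorem on the line $\operatorname{Im}z=c$ give $\norm{e^{-cs}\eta}\le\Gamma\norm{e^{-cs}\beta}$. Letting $c\downarrow0$ shows that $\norm{\mathcal T}\le\Gamma$.

Following~\cite{Wil72}, define the available storage
\[
\widetilde Q[\chi]\coloneqq\sup_{\beta\in L^2}\big(\norm{\mathcal A\chi+\mathcal T\beta}^2-2\Gamma^2\norm\beta^2\big).
\]
Since $2\Gamma^2I-\mathcal T^\dagger\mathcal T\succeq\Gamma^2I$, completing the square shows that this is a Hermitian quadratic form in $\chi$. It lies between $0$ and $2\norm{\mathcal A\chi}^2$. An input on $[0,t]$ may be continued by any input after time $t$, so every solution of \eqref{eq:system} obeys
\begin{equation}\label{eq:dissipate}
\widetilde Q[\chi(t)]-\widetilde Q[\chi(0)]+\int_0^t\norm\eta^2\dd s\le2\Gamma^2\int_0^t\abs\beta^2\dd s .
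\end{equation}

For $\phi\in\mathcal K$, let $\alpha\coloneqq\ip{e_0,\phi}/\ip{e_0,f}$. This number is unchanged by $U_t$ and satisfies $\abs\alpha^2\le2\norm\phi^2$. Define
\[
Q_b[\phi]\coloneqq\min_{\beta_0\in\Cbb}\Big(\widetilde Q[\phi-\beta_0f]+\frac{2\Gamma^2}m\abs{\alpha-\beta_0}^2\Big).
\]
This is again a nonnegative Hermitian quadratic form. The choice $\beta_0=\alpha$ shows that $Q_b[f]=0$ and $\norm{Q_b}=O(m^2\kappa^2)$.

Now let $\beta_0$ be the minimizer for $\phi$. The functions $\beta(s)=\beta_0e^{-ms}$ and $\chi(s)=U_s\phi-\beta(s)f$ solve \eqref{eq:system}, with output $\eta(s)=\mathcal CU_s\phi$. Also $\frac{\mathrm d}{\mathrm ds}\abs{\alpha-\beta}^2\le2m(\abs\alpha\abs\beta-\abs\beta^2)$. Using $\beta(t)$ as a candidate in the minimum for $Q_b[U_t\phi]$, and then \eqref{eq:dissipate}, we obtain
\[
Q_b[U_t\phi]-Q_b[\phi]+D_t[\phi]\le2\Gamma^2\int_0^t\big(2\abs\alpha\abs\beta-\abs\beta^2\big)\dd s .
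\]
The integrand is at most $\abs\alpha^2$, so the integral is at most $t\abs\alpha^2$. Substituting $x=\abs{\beta(s)}$ shows that it is also at most $\frac1m\int_0^{2\abs\alpha}(2\abs\alpha-x)\dd x=2\abs\alpha^2/m$. Hence it is at most $4\ell(t)\norm\phi^2$.
\end{proof}

It remains to sum these two one-query estimates over an algorithm.

\thmlower*
\begin{proof}
We may assume that $\Delta$ is below a small absolute constant. Otherwise both claimed bounds are constants, and distinguishing $0$ from a far Hamiltonian takes at least one query and time $\Omega(1)$.

Let the algorithm use total time $T$ and $q$ queries. Every run satisfies
\[
\sum_j\ell(t_j)\le S\coloneqq\min\{T,q/m\}.
\]

\emph{Purification.} Defer all measurements. The duration of each query is then held in a register, which we set to $0$ when the query is switched off. Adjoin a copy of $\mathcal K$ in the state $f_b$ for every $x\in\{0,1\}^n$. A query with index $x$ and duration $t$ applies $U_t$ to the $x$th copy. By the spectral theorem, the resulting state $\Psi_b$ purifies the algorithm run on $H_b$.

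Consider the overlap $\ip{\Psi_0,W^{\otimes2^n}\Psi_1}$. It starts at $1$, and only queries change it. By Lemma~\ref{lem:promise}, the two acceptance probabilities differ by at least $0.3$. Since $W^{\otimes2^n}$ acts only on the purifying registers, the final overlap has absolute value at most $\sqrt{1-0.3^2}$. So the total change is $\Omega(1)$.

Just before a query, decompose $\Psi_b$ according to $(x,t)$. Expand each part in an orthonormal basis of all remaining registers other than the $x$th copy of $\mathcal K$. For $\Psi_1$, use the basis obtained from that for $\Psi_0$ by applying $W^\dagger$ to each of the other copies. This gives pairs of coefficient vectors $\phi_0,\phi_1\in\mathcal K$. The overlap is the sum of $\ip{\phi_0,W\phi_1}$ over all pairs, and the query maps each $\phi_b$ to $U_t\phi_b$.

From now on, sums range over all queries and all such pairs. The budgets imply
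\begin{equation}\label{eq:budgets}
\sum\ell(t)\norm{\phi_b}^2\le S,\qquad\sum_{t<0}\abs t\norm{\phi_b}^2\le R .
\end{equation}

\emph{The potential.} Sum $Q_b$ over the $2^n$ copies of $\mathcal K$, and take the expectation in $\Psi_b$. This starts at zero, stays nonnegative, and changes in total by $\sum(Q_b[U_t\phi_b]-Q_b[\phi_b])$. Apply Lemma~\ref{lem:storage} to the terms with $t\ge0$, and \eqref{eq:crude} to those with $t<0$. We get
\begin{equation}\label{eq:total}
\sum_{t\ge0}D_t[\phi_b]\le8\Gamma^2S+O(m^2\kappa^2R).
\end{equation}

\emph{The overlap.} By Lemma~\ref{lem:overlap}, Cauchy--Schwarz, \eqref{eq:budgets} and \eqref{eq:total}, the terms with $t\ge0$ change the overlap by
\[
O\big(\Gamma S+m\kappa\sqrt{SR}+m\kappa^2S\big).
\]
By \eqref{eq:crude} applied to $W-I$, the terms with $t<0$ change it by $O(\kappa\min\{R,mS\})=O(m\kappa\sqrt{SR})$. Therefore
\[
\frac{\gamma S}m+m^2\kappa^2S+m\kappa\sqrt{SR}=\Omega(1).
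\]
Write $y\coloneqq\eps_2/(\Delta(1+R))$. Since $m^2\kappa^2=O(\Delta^2e^{10m})$, we conclude that
\begin{equation}\label{eq:final}
S=\Omega\left(\min\left\{\frac m\gamma,\frac1{m^2\kappa^2(1+R)}\right\}\right)=\Omega\left(\frac{\min\{m,\,ye^{-10m}\}}\gamma\right).
\end{equation}

\emph{The choice of $m$.} Take $m=\max\{1,\frac1{11}\ln y\}=\Theta(1+L_R)$. As $y\le1/\Delta$, we have $e^{4m}\le\max\{e^4,\Delta^{-4/11}\}$, so $\kappa\le1/2$ for small $\Delta$. If $y\ge e^{11}$, the last minimum in \eqref{eq:final} equals $m$. Otherwise it is $\Omega(y)$. In both cases $S=\Omega(L_R/\gamma)$, and so
\[
T=\Omega(L_R/\gamma),\qquad q=\Omega\big((1+L_R)L_R/\gamma\big).
\]

Finally, repeat the construction with $m=1$, and apply \eqref{eq:crude} with $X=W-I$ to every query. The overlap changes by $O(\Delta\min\{T,q\})$, so $T$ and $q$ are both $\Omega(1/\Delta)$. Since $L_R/\Delta\le L_R/\gamma$, these bounds together prove the theorem.
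\end{proof}

\begin{remark}
The instances $H_b$ need not be traceless. Their entries lie in $[-\frac12,\frac12]$, so their traceless parts have norm at most $1$. For uncontrolled algorithms, Theorem~\ref{thm:lower} therefore also holds under the promise $\operatorname{Tr}H=0$.
\end{remark}

\appendix
\section{Forward-Only Testing with Few Queries}

The query count of Theorem~\ref{thm:upper} comes from making the product formula accurate. Here we avoid that cost. We alternate queries with a known unitary, characterize one eigenphase of the product exactly, and extrapolate in the query duration. For real $x$ and $\tau>0$, define the unitaries
\[
K_{x,\tau}\coloneqq\Pi_0-(I-\Pi_0-\Pi)+\frac{2x+i\tau}{2x-i\tau}\,\Pi,\qquad V_{x,\tau}\coloneqq K_{x,\tau}\,e^{-i\tau H}.
\]

\begin{lemma}\label{lem:eigenphase}
For every sufficiently small absolute constant $r>0$, there is a function $E(x,\tau)$ with the following properties.
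\begin{enumerate}
\item[(a)] It is analytic for complex $\abs x,\abs\tau\le r$, even in $\tau$, and bounded by $1$ in absolute value.
\item[(b)] For real $x$ and $\tau>0$ in this range, $V_{x,\tau}$ has an eigenvector within $O(r)$ of $\ket\Phi$ with eigenvalue $e^{-i\tau E(x,\tau)}$. In particular $E(x,\tau)$ is real.
\item[(c)] The analytic function $F(x,\tau)\coloneqq(E(x,\tau)-E(0,\tau))/x$ satisfies $\abs F\le2/r$, $\abs{F(x,0)}\le2\eps^2$ and $F(0,0)=\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For complex $\abs x,\abs\tau\le2r$ and $\abs E\le1$, let
\[
X\coloneqq\frac2\tau\tan\frac{\tau(H-E)}2,\qquad\ket\psi\coloneqq(I-x\Pi X)^{-1}\ket\Phi,\qquad g(x,\tau,E)\coloneqq\bra\Phi X\ket\psi .
\]
These are analytic and even in $\tau$, and $X=H-E+O(r^2)$. Hence $g=-E+O(r)$. By Rouch\'e's theorem, $g$ has exactly one zero $E(x,\tau)$ in $\abs E<1$, and it is simple. The implicit function theorem and uniqueness give (a).

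For (b), take $E=E(x,\tau)$. Then
\[
\Pi_0X\ket\psi=0,\qquad(I-\Pi_0-\Pi)\ket\psi=0,\qquad\Pi\ket\psi=x\Pi X\ket\psi .
\]
These are the three blocks of the identity $(K_{x,\tau}-I)\ket\psi=\frac{i\tau}2(K_{x,\tau}+I)X\ket\psi$. Rearranging,
\[
K_{x,\tau}\left(I-\tfrac{i\tau}2X\right)\ket\psi=\left(I+\tfrac{i\tau}2X\right)\ket\psi .
\]
Since $I-\frac{i\tau}2X=e^{-i\tau(H-E)}(I+\frac{i\tau}2X)$, the vector $(I+\frac{i\tau}2X)\ket\psi=\ket\Phi+O(r)$ is the required eigenvector.

The first bound in (c) is the maximum principle. At $\tau=0$, expanding $\ket\psi$ as a geometric series turns $g=0$ into
\[
E=x\bra v\big(I-x(B-E)\big)^{-1}\ket v .
\]
So $E(0,0)=0$, $\abs{F(x,0)}\le\eps^2/(1-2r)\le2\eps^2$ and $F(0,0)=\eps^2$.
\end{proof}

\begin{lemma}\label{lem:clock}
Fix a sufficiently small constant $r$. For real $x,\tau$ with $0<\abs x\le r$ and $0<\tau\le r$, we can estimate $F(x,\tau)$ to any error $\sigma>0$ with probability $0.9$, using $O(1/(\tau\abs x\sigma))$ uncontrolled queries of duration $\tau$.
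\end{lemma}
\begin{proof}
If $\sigma\ge2/r$, output $0$. Otherwise prepare $N^{-1/2}\sum_{l=0}^{N-1}\ket l\ket\Phi$. For $s=0,\dots,N-1$, apply $e^{-i\tau H}$, followed by $K_{x,\tau}$ if $s<l$ and by $K_{0,\tau}$ otherwise. Only the known unitaries are controlled on $l$.

Branch $l$ undergoes $V_{0,\tau}^{N-l}V_{x,\tau}^l$. By Lemma~\ref{lem:eigenphase}(b), every power of $V_{x,\tau}$ or $V_{0,\tau}$ multiplies $\ket\Phi$ by the corresponding power of the eigenvalue, up to an error $O(r)$ that does not depend on the power. Up to a global phase, the final state is therefore within $O(r)$ of
\[
N^{-1/2}\sum_le^{-il\tau xF(x,\tau)}\ket l\ket\Phi .
\]
As $\abs{\tau xF}\le2r\le1$, Fact~\ref{fact:qpe} applies with $N=O(1/(\tau\abs x\sigma))$.
\end{proof}

\thmqueries*
\begin{proof}
Take the points and weights $(x_i,\tilde\omega_i)$ and $(x_j',\tilde\omega_j')$ of Lemma~\ref{lem:extrap}(b) for two orders $m$ and $m'$. Set
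\[
\Sigma\coloneqq\sum_{i,j}\tilde\omega_i\tilde\omega_j'\,F\big(2rx_i,\,2r\abs{x_j'}\big).
\]
Because $F$ is even in $\tau$, the absolute values do not change the sum. They ensure that every query runs forwards. Apply Lemma~\ref{lem:extrap}(b) first in $\tau$ and then, at $\tau=0$, in $x$. Since $\sum_i\abs{\tilde\omega_i}=O(1)$, Lemma~\ref{lem:eigenphase}(c) gives
\[
\abs{\Sigma-\eps^2}\le O(2^{-m'/2})+4\cdot2^{-m/2}\eps^2\le\frac\gamma{10}+\frac{\Delta}{10\eps_2}\,\eps^2
\]
for suitable $m=O(L_0)$ and $m'=O(\log(2/\Delta))$. Thus $\Sigma\le\eps_1^2+\gamma/5$ if $\eps\le\eps_1$, and $\Sigma\ge\eps_2^2-\gamma/5$ if $\eps\ge\eps_2$. It suffices to estimate $\Sigma$ to error $\gamma/10$ and compare the result with $(\eps_1^2+\eps_2^2)/2$.

Let $c>0$ be a small constant. By Lemma~\ref{lem:clock}, estimate the $(i,j)$ value of $F$ to error $c\gamma i^2j^2$, with failure probability $c/(i^2j^2)$. This takes $O(\log(2\abs{ij}))$ repetitions. The total failure probability is $O(c)$. Since $\tilde\omega_i\tilde\omega_j'=O(\abs{ij}^{-5})$, the total error is $O(c\gamma)$. Both are small enough for a suitable $c$.

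Finally, $\abs{x_i}\ge1/(4m)$, so the total time is
\[
O\left(\frac m\gamma\sum_{i,j}\frac{\log(2\abs{ij})}{i^2j^2}\right)=O\left(\frac m\gamma\right).
\]
Every query has duration at least $r/(2m')$, so there are $O(mm'/\gamma)$ queries. All the experiments are fixed in advance.
\end{proof}

\end{document}
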